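# Robust Controller Synthesis for Partially Observed Systems with Structured Uncertainty Is NP-Hard to Approximate, Even with Recurrent Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Recurrent neural network (RNN) controllers can be trained under a stability certificate made of a quadratic Lyapunov function and integral quadratic constraints. For a partially observed plant with several uncertainty blocks, the joint search for the controller and the multipliers is nonconvex. We show that it is intractable, although certificates are easy to check and the controller may have any size. Take plants with arbitrarily many scalar, time-varying, sector-bounded perturbations. It is NP-hard to distinguish those that one static gain certifiably stabilizes for every sector width from those that no causal policy stabilizes in the sector $[-1,1]$. Improving the reward of a given certified controller is also NP-hard. With arbitrarily many full blocks and constant multipliers, the existence of a certified controller is $\exists\mathbb R$-complete. With dynamic multipliers, two full blocks of unrestricted size make the exact problem NP-hard. The last result covers linear robust performance synthesis against a single unstructured linear time-invariant perturbation.

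## 1 Introduction

Reinforcement learning can tune a neural network controller to a complicated reward, but a high reward does not imply stability. Gu et al. (2022) address this for partially observed plants. They describe the activations of an RNN by sector bounds and the plant uncertainty by integral quadratic constraints (IQCs). After each policy gradient step, they project onto a convex set of certified controllers.

That set is built around an earlier certificate, so the method needs a feasible starting point and then moves locally. A starting point can be found by semidefinite programming if the plant has at most one uncertainty block (Gahinet and Apkarian 1994). With constant multipliers, the same is true for any number of blocks if the full state is measured (Boyd et al. 1994). No efficient global method is known when several blocks and partial observation occur together. One might hope that a better change of variables, a larger network or online learning would supply one. We show that none can, under standard complexity assumptions.

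**Paper contributions.**

1. For plants with arbitrarily many scalar time-varying perturbations, it is NP-hard to tell an infinite certified robustness radius from the failure of every causal policy at radius one (Theorem 4.1). The best radius therefore cannot be approximated within any factor unless P = NP.
2. On these plants, no polynomial-time online algorithm can always keep the state within an exponential bound unless NP = RP, even if it need not supply a certificate (Theorem 4.2). Given a certified initial controller, it is NP-hard to decide whether its reward can be appreciably improved (Theorem 4.3).
3. With arbitrarily many full blocks and constant multipliers, deciding whether a certified RNN exists is $\exists\mathbb R$-complete (Theorem 5.1). Under the exponential time hypothesis, the exponent of the running time must grow linearly with the number of blocks (Theorem 5.2).
4. With dynamic multipliers, the exact problem is NP-hard for two full blocks of unrestricted size (Theorem 5.3). The gap in this reduction is exponentially small.

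**Paper outline.** Section 2 reviews earlier work and Section 3 defines the certificate. Section 4 treats scalar sector-bounded perturbations and Section 5 treats full blocks. The proofs are in Appendix A.

**Notation.** $\|\cdot\|$ is the Euclidean norm, $e_j$ is a coordinate vector, and $x^+$ means $x(k+1)$. Transfer functions are real rational functions of the unit delay $w$. They are *stable* if they have no poles in $|w|\le1$, and $\|\cdot\|_\infty$ is the peak spectral norm on $|w|=1$. A *unit* is a stable scalar function with a stable inverse. The class $\exists\mathbb R\supseteq\mathrm{NP}$ consists of the problems reducible in polynomial time to the solvability of polynomial equations and inequalities over $\mathbb R$.

## 2 Related Work

**Certified Neural Network Controllers.** Junnarkar et al. (2022) and Junnarkar, Arcak, and Seiler (2024) extend certified training to implicit networks and to dissipativity. They convexify the search over the controller for a given plant multiplier. Barbara et al. (2025) start from a stabilizing base controller, and Junnarkar, Sonmez, and Arcak (2026) start from a design based on linear matrix inequalities (LMIs). Without uncertainty the landscape can be benign: full-order linear quadratic Gaussian control has no spurious local minima (Zheng and Tang 2026).

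**Robust Output Feedback.** The linear version of our problem is scaled $H_\infty$ synthesis. It is usually attacked by D–K iteration (Zhou, Doyle, and Glover 1996) or its IQC analogue (Veenman and Scherer 2014), both of which are local. Yamada and Hara (1998) give a global method for constant scalings whose cost is exponential in the number of blocks. Savkin and Petersen (1995) show that absolute stabilizability under structured IQC uncertainty is equivalent to a scaled $H_\infty$ problem, even when nonlinear controllers are allowed.

**Computational Complexity.** The closest hardness results are of three kinds.

- Computing the structured singular value $\mu$ is NP-hard as the number of blocks grows (Braatz et al. 1994; Toker and Özbay 1998), and real $\mu$ is inapproximable (Fu 1997). Synthesis then inherits hardness from analysis.
- General bilinear matrix inequalities are NP-hard (Toker and Özbay 1995), as are general LMIs in a matrix and its inverse (Fu and Luo 1997). This does not decide the special instances that synthesis produces.
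- Restricting the controller creates difficulty, as with bounded or decentralized gains (Blondel and Tsitsiklis 1997) and static output feedback (Ahmadi et al. 2026).

In our setting the controller is unrestricted, and certifying a given controller with a given filter is a convex problem. To our knowledge, the complexity of synthesis was open both for constant multipliers and for two dynamically scaled blocks.

## 3 Partially Observed Systems with Structured Uncertainty

### 3.1 Problem Formulation

The plant is
$$
x^+=Ax+B_1q+B_2u,\qquad p=C_1x,\qquad y=C_2x. \tag{1}
$$
The signals $p,q$ are split into $m$ blocks with $q_i=\Delta_i(p_i)$. The perturbation has *radius* $R$ if each $\Delta_i$ has gain at most $R$. For a memoryless scalar block this is the sector $[-R,R]$, so that $q_i(k)=\delta_i(k)p_i(k)$ with $|\delta_i(k)|\le R$.

The input to each computational problem is the block structure and the rational matrices in (1), of total bit length $L$. In all our constructions $A$ is Schur stable, so the plants are stabilizable and detectable.

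A *causal policy* is any measurable rule that selects $u(k)$ from $y(0),\dots,y(k)$ and an independent random seed. This includes adaptive controllers and learning algorithms run in the loop.

### 3.2 Controller Parameterization

After the loop transformation of Gu et al. (2022), an RNN controller has the form
$$
\begin{aligned}
\xi^+&=A_K\xi+B_{K1}z+B_{K2}y, & v&=C_{K2}\xi+D_{K3}y,\\
u&=C_{K1}\xi+D_{K1}z+D_{K2}y, & z&=\tilde\phi(v),
\end{aligned} \tag{2}
$$
with $\xi(0)=0$ and $|z_j|\le|v_j|$ for each neuron. The numbers of states and neurons are unrestricted. Linear time-invariant (LTI) controllers and static gains are special cases.

### 3.3 Lyapunov Condition

Let $\zeta=(x,\xi)$ and $V(\zeta)=\zeta^\top P\zeta$.

**Definition 3.1.** The controller (2) is *certified at radius $R$* if there are $P\succ0$, a diagonal $\Lambda\succ0$, multipliers $\lambda_i\ge0$ and a rate $0\le\rho<1$ such that, for all $(\zeta,q,z)$,
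$$
V(\zeta^+)-\rho^2V(\zeta)+v^\top\Lambda v-z^\top\Lambda z+\sum_i\lambda_i\big(R^2\|p_i\|^2-\|q_i\|^2\big)\le0. \tag{3}
$$
It is certified with *dynamic multipliers* if (3) holds with the last sum replaced by $\sum_i(R^2\|\psi_ip_i\|^2-\|\psi_iq_i\|^2)$. Here $\psi_i$ is a stable single-input filter of any order, applied to each coordinate, and the filter states are appended to $\zeta$.

Dynamic multipliers describe unmodeled LTI dynamics. Unless stated otherwise, multipliers are constant and $R=1$.

The convex robust stability condition of Gu et al. implies (3), and coincides with it when linearized at $\bar P=P$, $\bar\Lambda=\Lambda$. So their algorithm has a feasible starting point with $\rho<1$ exactly when a certified controller exists.

For a stabilizing LTI controller $K$, let $N_K$ be the closed-loop map from $q$ to $p$. Let $\gamma_c$ be the infimum of $\|DN_KD^{-1}\|_\infty$ over such $K$ and over $D=\operatorname{diag}(d_iI)$ with constants $d_i>0$. Let $\gamma_d\le\gamma_c$ be the same infimum with the $d_i$ ranging over units. The next lemma is a standard consequence of the bounded real lemma.

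**Lemma 3.1.** *An RNN certified at radius $R$ exists if and only if $R\gamma_c<1$. With dynamic multipliers, one exists if and only if $R\gamma_d<1$.*

## 4 Systems with Sector-Bounded Nonlinearities

### 4.1 A Plant That Encodes a Formula

Monotone 3-SAT is NP-complete (Garey and Johnson 1979). Each clause contains at most three of the variables $1,\dots,n$. A *positive* clause asks for one of them to be true, and a *negative* clause asks for one to be false. After deleting pure variables and their clauses, we may assume that $n\ge1$ and that each variable occurs in both kinds of clause.

Let $l=l(c)$ be the last variable of clause $c$, and put $\alpha=1-\frac1{6(n+1)}$ and $g=24$. The plant has *hub* states $h_0,\dots,h_n$ and a few registers for each clause:
$$
\begin{aligned}
&h_0^+=\alpha h_0+g\sum_{c\text{ negative}}q_c, &&h_i^+=\alpha h_i+g\sum_{c\ni i,\ c\text{ positive}}q_{ci},\\
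c\text{ positive:}\quad &s_{ci}^+=u_{ci}\ \ (i\in c\setminus\{l\}), &&s_{cl}^+=h_0-\sum_{i\in c\setminus\{l\}}u_{ci},\\
c\text{ negative:}\quad &t_{ci}^+=g\,q_{ci}\ \ (i\in c), &&s_c^+=t_{cl}+u_c.
\end{aligned} \tag{4}
$$
All uncertainty channels are scalar. For positive $c$ their inputs are $p_{ci}=s_{ci}$. For negative $c$ they are $p_{ci}=h_i$ and $p_c=s_c$. The measurement $y$ consists of the hubs and the differences $t_{ci}-t_{cl}$.

A positive clause lacks one actuator. Its registers must add up to $h_0$, so the controller has to pass $h_0$ on to at least one of its variables. A negative clause lacks one sensor. The controller cannot see the common part of the $t_{ci}$, so it has to let at least one of its variables feed $h_0$. The controller avoids closing a loop when no variable is used in both roles.

### 4.2 Robustness Radius

**Theorem 4.1 (Unbounded Gap).** *For plants (1) with arbitrarily many scalar blocks, it is NP-hard to distinguish the following cases.*

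*(i) One static gain $u=Ky$ with entries in $\{0,1\}$ is certified at every radius. In particular, $\gamma_c=\gamma_d=0$.*

*(ii) There are an initial state and a nonanticipating random choice of gains $\delta_j(k)\in[-1,1]$ under which $\|x(k)\|\to\infty$ almost surely, for every causal policy. Moreover $\gamma_c\ge\gamma_d\ge1$, and every LTI controller fails to stabilize the plant for some constant real gains $|\delta_j|\le6m$.*

The two cases are so far apart that the conclusion does not depend on the certificate. It holds for every controller class containing the static gains, and for every stability test that is valid for time-varying gains and at least as strong as (3).

The optimal peak value of $\mu$ over LTI controllers, real or complex, is $0$ in case (i) and at least $1/(6m)$ in case (ii). Hence $\mu$-synthesis also has no polynomial-time approximation within any factor unless P = NP.

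### 4.3 Learning and Policy Improvement

A learning algorithm might try to stabilize the plants of case (i) without ever producing a certificate.

**Theorem 4.2 (Online Learning).** *Unless $\mathrm{NP}=\mathrm{RP}$, there is no polynomial $b$ and randomized algorithm with both of the following properties.*

*(a) Given the plant and the measurements, the algorithm outputs a rational $u(k)$ in time polynomial in $L+k$.*

*(b) For every plant in case (i), every initial state with entries in $\{0,1\}$, and every nonanticipating random choice of gains in $[-1,1]$, it achieves $\sup_k\|x(k)\|\le2^{b(L)}$ with probability at least $1/2$.*

Nor does a feasible starting point remove the difficulty.

**Theorem 4.3 (Policy Improvement).** *Fix $\varepsilon\in(0,1)$. Suppose we are given a plant with arbitrarily many scalar blocks, an initial state, and a known nonpositive quadratic reward. Suppose we are also given a static gain of reward $-1$, together with its certificate. It is NP-hard to distinguish the case that a certified static gain has reward $0$ from the case that every certified RNN has reward at most $-1+\varepsilon$.*

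## 5 Systems with Full Uncertainty Blocks

### 5.1 Constraints on the Multipliers

We now build plants whose feasible scalings are known exactly. A *gadget* is a triple $(T_1,T_2,T_3)$ of square polynomial matrices in $w$ with rational coefficients, with each coordinate assigned to a block. Given scalings $d_i$, let $D$ be the diagonal matrix that applies to each coordinate the scaling of its block. The *value* of the gadget is
$$
\inf_{K\text{ stable}}\|D(T_1+T_2KT_3)D^{-1}\|_\infty .
$$

We use two kinds, built from nonzero vectors $a,b$. The *fixed gadget* has $T_1=ab^\top$ and $T_2=T_3=0$. Its value is $\max_{|w|=1}\|D(w)a\|\,\|D(w)^{-1}b\|$.

The *point gadget* has a level $\beta>0$ and a point $w_0\in(-1,1)$. With $\Pi_a=aa^\top/\|a\|^2$, it is
$$
T_1=\frac{\beta\,(w-w_0)}{1-w_0^2}\,\frac{ab^\top}{\|a\|^2\|b\|^2},\qquad
\begin{aligned}T_2&=I-\Pi_a+(w-w_0)\Pi_a,\\ T_3&=I-\Pi_b+(w-w_0)\Pi_b.\end{aligned}
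$$
This is a degenerate bitangential interpolation problem (Ball, Gohberg, and Rodman 1990). We choose it because its value depends on the scalings at one point only.

**Lemma 5.1.** *For any units $d_i$, the point gadget has value*
$$
\frac{\beta}{\|D(w_0)^{-1}a\|\,\|D(w_0)b\|}. \tag{5}
$$
*From a list of gadgets one can construct, in polynomial time, a plant (1) whose $\gamma_c$ is the infimum over constant scalings of the largest gadget value. Its $\gamma_d$ is the same infimum over units.*

### 5.2 Constant Multipliers

**Theorem 5.1.** *For plants with arbitrarily many full blocks, deciding whether some RNN is certified with constant multipliers is $\exists\mathbb R$-complete. Equivalently, deciding whether $\gamma_c<1$ is $\exists\mathbb R$-complete.*

Suppose the ratios of the scalings are confined to a range $2^{\pm\mathrm{poly}(L)}$. Solving an $H_\infty$ problem at each point of a logarithmic grid then approximates $\gamma_c$ within a constant factor, using $L^{O(m)}$ points. The order of this exponent cannot be improved.

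**Theorem 5.2.** *Assume the exponential time hypothesis, and fix an integer $B\ge3$. For plants with $m$ full blocks, no algorithm with running time $f(m)L^{o(m)}$, $f$ computable, distinguishes $\gamma_c\le1/B$ from $\gamma_c\ge1$. This holds even with the scalings confined as above.*

### 5.3 Dynamic Multipliers

With one block the scaling cancels and synthesis is an $H_\infty$ problem. With two blocks, a single dynamic scaling can carry many independent choices.

**Theorem 5.3 (Two Blocks).** *For plants with two full blocks of unrestricted size, it is NP-hard to distinguish $\gamma_d\le1-2^{-\mathrm{poly}(L)}$ from $\gamma_d\ge1$. Hence it is NP-hard to decide whether some RNN is certified with dynamic multipliers.*

**Remark 5.1.** For two full complex blocks, $\mu$ equals its scaled upper bound (Doyle 1982), so $\gamma_d$ is the optimal value of $\mu$-synthesis. By the main loop theorem, this is the problem of finding an LTI controller with robust $H_\infty$ performance against one unstructured LTI perturbation (Zhou, Doyle, and Glover 1996). That problem is therefore NP-hard.

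## 6 Conclusion

Certified synthesis for partially observed plants with structured uncertainty is intractable in the worst case. When the number of blocks is unrestricted, the difficulty survives any approximation factor, any controller size and, for time-varying perturbations, the removal of the certificate. Efficient global guarantees for projected policy gradient must therefore rely on additional structure, such as state measurement or a fixed number of constant multipliers.

Two questions remain open for dynamic multipliers. We do not know whether the two-block problem is hard at a fixed accuracy, or whether it is hard when both blocks are scalar.

# Supplementary Material

## A Proofs

### A.1 Proof of Lemma 3.1

Suppose (3) holds. Set $z=0$ and discard the term $v^\top\Lambda v\ge0$. What remains is an inequality for the LTI controller $K=(A_K,B_{K2},C_{K1},D_{K2})$. When $q=0$ and the filters on $q$ are at rest, the last sum is nonnegative. So $V$ decays geometrically and $K$ is stabilizing.

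Fix $|w|=1$, and let $\pi_i=\lambda_i$ or $\pi_i=\|\psi_i(w)\|^2$, according to the type of multiplier. Apply the inequality, extended to complex vectors, to the steady-state response to a sinusoid $q$ of this frequency. There $V(\zeta^+)=V(\zeta)$, so
$$
\sum_i\pi_i\big(R^2\|p_i\|^2-\|q_i\|^2\big)\le-(1-\rho^2)V(\zeta)\le-\epsilon R^2\|p\|^2
$$
for some $\epsilon>0$ independent of $w$ and $q$. Replacing $\pi_i$ by $\pi_i+\epsilon$ makes the left side at most $-\epsilon\|q\|^2$. Spectral factors $d_i$ of $\pi_i+\epsilon$ therefore give $R\|DN_KD^{-1}\|_\infty<1$.

Conversely, suppose this bound holds, and take $\psi_i=d_i$. With $Dq$ as its input, the filtered closed loop is a realization of $DN_KD^{-1}$ with state $\zeta$ and a Schur stable state matrix. The strict bounded real lemma gives $P\succ0$ for which (3), without the neuron terms, is strict at $\rho=1$. It then holds for some $\rho<1$. Neurons with zero weights may be added. ∎

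### A.2 Proof of Theorem 4.1

We show that (4) is in case (i) if the formula is satisfiable, and in case (ii) otherwise.

**Satisfiable formulas.** Fix a satisfying assignment. Select a true variable $i(c)$ in each positive clause and a false variable $i(c)$ in each negative clause. For positive $c$, set $u_{ci}=h_0$ if $i=i(c)$, and $u_{ci}=0$ otherwise. For negative $c$, set $u_c=t_{c,i(c)}-t_{cl}$.

In a positive clause the selected register then receives $h_0$ and the others receive $0$. In a negative clause, $s_c^+=t_{c,i(c)}$. Order the states as follows:

1. the unselected $s_{ci}$;
2. the false hubs, followed by their registers $t_{ci}$;
3. the $s_c$, followed by $h_0$;
4. the selected $s_{ci}$;
5. the true hubs, followed by their registers $t_{ci}$.

Insert each uncertainty channel just after the state that it reads. Every item now depends only on earlier items, apart from the self-loops $\alpha$ at the hubs.

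Fix $R$ and $\rho\in(\alpha,1)$. The matrix mapping $(x,q)$ to $(x^+/\rho,Rp)$ is lower triangular, with diagonal entries $0$ or $\alpha/\rho$. Weighting the $j$th item by $M^{-j}$ makes its norm less than one for large $M$. This is (3) with a diagonal $P$. For $R=1$ the certificate has polynomial bit length.

**Unsatisfiable formulas, arbitrary policies.** Start with all hubs at $1$ and all registers at $0$. Let $\sigma(k)$ be independent fair signs. On every channel entering a hub, take $q=|p|$. Then $h_i(k+1)\ge\alpha h_i(k)>0$. For negative $c$ and $i\in c$, take
$$
q_{ci}(k)=\sigma(k)\min_{j\in c}h_j(k).
$$
All the corresponding gains lie in $[-1,1]$.

Put $H(k)=\prod_{i=0}^nh_i(k)$. Since $\alpha^{3(n+1)}\ge\frac12$, we always have $H(k+3)\ge H(k)/2$. Let $E_k$ be the event that $h_i(k+3)\ge8\alpha^3h_i(k)$ for some $i$. Then
$$
\log_2H(k+3)-\log_2H(k)\ge-1+3\cdot\mathbf 1_{E_k}. \tag{6}
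$$

Let $\mathcal F_k$ be generated by the policy's seed and $\sigma(0),\dots,\sigma(k-1)$. It determines $x(k)$ and $u(k)$. Define the *assignment at time $k$* by calling $i$ true if $h_i(k)>h_0(k)$. We claim that
$$
\Pr(E_k\mid\mathcal F_k)\ge\tfrac12\quad\text{whenever this assignment violates a clause } c. \tag{7}
$$

If $c$ is positive, then $h_i(k)\le h_0(k)$ for all $i\in c$. The registers $s_{ci}(k+1)$ sum to $h_0(k)$, so one of them has modulus at least $h_0(k)/3$. For that $i$ we get $h_i(k+2)\ge8h_0(k)\ge8h_i(k)$, and $E_k$ occurs.

If $c$ is negative, then $h_i(k)>h_0(k)$ for all $i\in c$. Thus $t_{cl}(k+1)=\sigma(k)\bar t$, where $\bar t\ge gh_0(k)$ is $\mathcal F_k$-measurable. All measured differences vanish, and the hubs at time $k+1$ do not depend on $\sigma(k)$. So $u_c(k+1)$ is $\mathcal F_k$-measurable. For at least one of the two signs,
$$
|s_c(k+2)|=|\sigma(k)\bar t+u_c(k+1)|\ge\bar t.
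$$
Then $h_0(k+3)\ge g^2h_0(k)$, and $E_k$ occurs. This proves (7).

For an unsatisfiable formula, (7) applies at every time. Also $E_k\in\mathcal F_{k+3}$. By (6) and the strong law for bounded martingale differences, $\liminf_j j^{-1}\log_2H(3j)\ge\frac12$ almost surely. Hence $H(k)\to\infty$ and $\|x(k)\|\to\infty$.

**Unsatisfiable formulas, LTI controllers.** We use the following lemma, which is needed again in A.4.

**Lemma A.1.** *Let the formula be unsatisfiable and let $g\ge24$. Give the channels positive weights $\lambda$, and let $\kappa_i$ be the least weight of a channel entering hub $i$. Suppose that:*

*(a) $\lambda_{ci}\le\kappa_i/g^2$ for every negative $c$ and $i\in c$;*

*(b) $\lambda_c\le\sum_{i\in c}\lambda_{ci}/g^2$ for every negative $c$;*

*(c) for every positive $c$ there are numbers $s_{ci}$ with $\sum_is_{ci}=\bar s$ and $\sum_i\lambda_{ci}s_{ci}^2\le\kappa_0/g^2$.*

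*Then $|\bar s|\le\sqrt3/g$.*

*Proof.* For negative $c$, (a) and (b) give $\kappa_0\le\lambda_c\le3g^{-4}\max_{i\in c}\kappa_i$. So calling $i$ false exactly when $\kappa_i>\kappa_0$ satisfies every negative clause. Some positive clause must then be violated, and in it $\lambda_{ci}\ge\kappa_i>\kappa_0$ for all $i$. By (c), $\sum_is_{ci}^2\le g^{-2}$. The Cauchy–Schwarz inequality gives the result. ∎

Let $K$ be a stabilizing LTI controller and let $N=N_K(1)$, a real matrix. Suppose some positive weights satisfy
$$
\sum_j\lambda_jp_j^2\le\sum_j\lambda_jq_j^2\qquad\text{whenever }p=Nq. \tag{8}
$$
Apply the constant input $(1-\alpha)/g$ to the lightest channel entering hub $i$. In steady state $h_i=1$. For $i\ge1$ this gives (a). For $i=0$ it gives (c) with $\bar s=1$.

Next apply $q_{ci}=1/g$ for all $i$ in one negative clause. The unique steady state has $y=0$, $u=0$ and $s_c=1$, which gives (b). Lemma A.1 now says $1\le\sqrt3/g$, which is false.

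So (8) is impossible. In particular $\gamma_d\ge1$, since otherwise $\lambda_j=d_j(1)^2$ would satisfy (8) for some $K$.

For constant gains we use a theorem of Rump (1999). For a real square matrix $N$ and any cycle of its entries, there is a diagonal sign matrix $S$ such that $SN$ has a real eigenvalue of modulus at least $(3+2\sqrt2)^{-1}$ times the geometric mean of the moduli along the cycle.

Suppose $K$ is stabilizing for all constant $|\delta_j|\le6m$. Then $I-\operatorname{diag}(\delta)N$ is nonsingular for these gains, since a null vector would give a nonzero equilibrium. So every real eigenvalue of every $SN$ has modulus below $1/(6m)$. By Rump's theorem, every cycle mean is below $1/m$. Shortest-path potentials then give a positive diagonal similarity after which every entry of $N$ has modulus at most $1/m$. The scaled matrix has norm at most one, which is the impossible inequality (8). ∎

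### A.3 Proof of Theorem 4.2

Suppose such an algorithm exists. Given a formula, simulate the algorithm on (4) against the random perturbation of A.2 for $3J$ steps, where $J=70+\lceil5(n+1)b(L)\rceil$. Accept if the assignment at one of the times $0,3,\dots,3(J-1)$ satisfies the formula. All states have polynomial bit length, so this takes polynomial time. An unsatisfiable formula is never accepted.

Let the formula be satisfiable. Let $E_k'$ be the event that either $E_k$ occurs or the assignment at time $k$ is satisfying. By (7), $\Pr(E_k'\mid\mathcal F_k)\ge\frac12$. By the Azuma–Hoeffding inequality, at least $0.4J$ of the $J$ events $E'_{3j}$ occur, with probability at least $1-e^{-0.02J}\ge\frac34$.

If this happens and the formula is not accepted, then (6) gives
$$
\log_2H(3J)\ge0.2J>(n+1)b(L).
$$
Some hub then exceeds $2^{b(L)}$, an event of probability at most $\frac12$. So the formula is accepted with probability at least $\frac14$, and NP = RP. ∎

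### A.4 Proof of Theorem 4.3

Take $g=\max\{24,\lceil4/\varepsilon\rceil\}$. Add one input $u_0$ to (4), and replace $h_0$ by $h_0-u_0$ in the equation for every $s_{cl}^+$. The initial state has $h_0=1$ and all other entries zero. The reward is $-u_0(0)^2$.

The given controller sets $u_0=h_0$ and all other inputs to zero. Its reward is $-1$. Every $s_{ci}^+$ is zero, so the closed loop is triangular and is certified as in A.2. If the formula is satisfiable, the gain of A.2 with $u_0=0$ is certified and has reward $0$.

Now let the formula be unsatisfiable, and take any certified RNN. Evaluating (3) at $\zeta=0$, $z=0$, $q=e_j$ shows that $\lambda_j>0$. Summing (3) along a trajectory from $\zeta(0)=0$ gives, for every finitely supported input $q$,
$$
\sum_k\sum_j\lambda_jp_j(k)^2\le\sum_k\sum_j\lambda_jq_j(k)^2.
$$

Apply a pulse $1/g$ at time $0$ to the lightest channel entering hub $i$. At time $1$ we have $h_i=1$, and all other plant and controller states are zero. For $i\ge1$ this gives condition (a) of Lemma A.1. For $i=0$, the state at time $1$ is the initial state of the reward problem. By time invariance, the numbers $s_{ci}(2)$ give (c) with $\bar s=1-\bar u$, where $-\bar u^2$ is the reward and $\bar u$ is the first value of $u_0$.

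Pulses $q_{ci}(0)=1/g$ on one negative clause give $y(1)=0$, $u(1)=0$ and $s_c(2)=1$. This gives (b). By Lemma A.1, $\bar u\ge1-\sqrt3/g$. The reward is therefore at most $-1+2\sqrt3/g\le-1+\varepsilon$. ∎

### A.5 Proof of Lemma 5.1

Decompose a matrix into four parts, using $\Pi_a$ on the left and $\Pi_b$ on the right. This shows that the matrices $T=T_1+T_2KT_3$ with $K$ stable are exactly the stable $T$ satisfying
$$
a^\top T(w_0)=0,\qquad T(w_0)b=0,\qquad a^\top T'(w_0)b=\frac{\beta}{1-w_0^2}. \tag{9}
$$
Put $\tilde T=DTD^{-1}$, $\tilde a=D(w_0)^{-1}a$ and $\tilde b=D(w_0)b$. Then (9) holds for $(T,a,b)$ if and only if it holds for $(\tilde T,\tilde a,\tilde b)$. Indeed, the terms of $\tilde a^\top\tilde T'(w_0)\tilde b$ that involve a derivative of $D$ contain $T(w_0)b$ or $a^\top T(w_0)$, and so vanish.

The scalar function $\tilde a^\top\tilde T\tilde b/(\|\tilde a\|\|\tilde b\|)$ vanishes at $w_0$ and is bounded by $\|\tilde T\|_\infty$. The Schwarz–Pick lemma gives $\|\tilde T\|_\infty\ge\beta/(\|\tilde a\|\|\tilde b\|)$. Equality holds for
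$$
\tilde T=\beta\,\frac{w-w_0}{1-w_0w}\,\frac{\tilde a\tilde b^\top}{\|\tilde a\|^2\|\tilde b\|^2}.
$$
The corresponding $T$ is stable because the $d_i$ are units. This proves (5).

For a list of gadgets, let $\mathbf T_i$ be the direct sum of their matrices $T_i$. Define the plant by
$$
p=w^2\mathbf T_1q+w\mathbf T_2u,\qquad y=w\mathbf T_3q,
$$
with the coordinates grouped into their assigned blocks. Shift registers for $q$ and $u$ realize it in the form (1), with $A$ nilpotent.

The closed-loop state matrix is block triangular, so an LTI controller is stabilizing exactly when it is itself internally stable. Moreover $N_K=w^2(\mathbf T_1+\mathbf T_2K\mathbf T_3)$. The submatrix of $N_K$ belonging to one gadget depends only on the matching diagonal block of $K$. So the scaled norm is at least the largest gadget value, and a block diagonal $K$ attains it. ∎

### A.6 Proof of Theorem 5.1

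**Membership.** Suppose $\gamma_c<1$. For a suitable fixed $D$, some LTI controller achieves a scaled norm below one. Then one of the same order as the plant does too (Gahinet and Apkarian 1994). By A.1, it satisfies (3) with polynomially many real unknowns. Matrix inequalities can be written as polynomial equations by introducing Gram factors. Hence the problem is in $\exists\mathbb R$.

**Available constraints.** Put $\lambda_i=d_i^2$. Let $I$ be a nonempty multiset of blocks and let $j$ be a block. Use one coordinate for each element of $I$ and one more for $j$, and let $\mathbf 1_I$ be the indicator of the former. By Lemma 5.1, the following gadgets have value below one exactly under the stated conditions.

| Gadget | $(a,b)$ | Condition |
|---|---|---|
| fixed | $(\mathbf 1_I,e_j)$ | $\sum_I\lambda_i<\lambda_j$ |
| point, $\beta=1$, $w_0=0$ | $(e_j,\mathbf 1_I)$ | $\sum_I\lambda_i>\lambda_j$ |
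| fixed | $(e_j,\mathbf 1_I)$ | $\sum_I\lambda_i^{-1}<\lambda_j^{-1}$ |
| point, $\beta=1$, $w_0=0$ | $(\mathbf 1_I,e_j)$ | $\sum_I\lambda_i^{-1}>\lambda_j^{-1}$ |

Fix a reference block $0$ and write $\lambda_i=\lambda_0(1+t_i)$. Consider a strict affine inequality in a bounded number of the $t_i$, with bounded integer coefficients. It takes the form $\sum_I\lambda_i<\sum_{I'}\lambda_i$, and adding $\lambda_0$ to both sides makes both multisets nonempty. The first two rows express it, with the multiplier of a new block placed between the two sides.

Furthermore,
$$
\lambda_i^{-1}+\lambda_j^{-1}-\lambda_0^{-1}=\frac{1-t_it_j}{\lambda_0(1+t_i)(1+t_j)},
$$
so the last two rows express $t_it_j>1$ and $t_it_j<1$. It remains to show that systems of these three kinds of strict inequalities in positive variables are $\exists\mathbb R$-hard.

**Reduction.** The problem ETR-INV asks whether equations of the forms $x=1$, $x+y=z$ and $xy=1$ have a common solution in $[\frac12,2]^n$. It is $\exists\mathbb R$-complete (Abrahamsen, Adamaszek, and Miltzow 2022). We relax it by a tolerance obtained from repeated squaring, a standard device (Schaefer and Štefankovič 2017).

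Introduce positive variables with
$$
1<a_0<\tfrac32,\qquad a_jb_j<1,\qquad 1<a_{j+1}<a_j+b_j-1\qquad(0\le j<J).
$$
These inequalities are feasible, because $a+1/a>2$ for $a>1$. They force $a_{j+1}-1<a_j+1/a_j-2<(a_j-1)^2$. Thus $\epsilon:=a_J-1$ lies in $(0,2^{-2^J})$.

Require $\frac12-\epsilon<x<2+\epsilon$ for each original variable. Replace the linear equations by $|x-1|<\epsilon$ and $|x+y-z|<\epsilon$. Replace $xy=1$ by
$$
xy'<1,\qquad xy''>1,\qquad|y'-y|<\epsilon,\qquad|y''-y|<\epsilon,
$$
with new positive variables $y',y''$. Every exact solution extends to a solution of this strict system.

Conversely, a solution of the strict system has $|xy-1|<3\epsilon$ for each product equation. After clipping the original variables to $[\frac12,2]$, all $N$ equations hold within $8\epsilon$. So the sum $F$ of their squared residuals has minimum at most $64N\epsilon^2$ on the box.

The minimum of an integer polynomial of degree at most four on this box is either zero or has modulus at least $2^{-2^{\nu}}$, where $\nu$ is polynomial in the encoding length (Jeronimo, Perrucci, and Tsigaridas 2013). For a polynomially large $J$, the minimum of $F$ must therefore be zero. The original equations then have a solution. ∎

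### A.7 Proof of Theorem 5.2

Under the exponential time hypothesis, the existence of a $k$-clique in a graph on vertices $1,\dots,n$ cannot be decided in time $f(k)n^{o(k)}$ (Chen et al. 2006). Use blocks $0,\dots,k$ and put $\ell_i=\log_B(d_i/d_0)$.

Take two or three blocks with integer offsets $o_i$, and form the point gadget with $a_i=B^{o_i}$, $b_i=B^{-o_i}$, $\beta=B^t$ and $w_0=0$. Let $\omega=\max_i(\ell_i-o_i)-\min_i(\ell_i-o_i)$. By (5), the value lies in $[B^{t-\omega}/3,\,B^{t-\omega}]$. So $\omega\ge t+1$ gives a value at most $1/B$, and a value below one forces $\omega>t-1$.

Include the following gadgets.

1. For each $i\ge1$, fixed gadgets of values $B^{15-\ell_i}$ and $B^{\ell_i-16n-1}$.
2. For each $i\ge1$ and $1\le\nu<n$, a point gadget on blocks $(0,i)$ with offsets $(0,16\nu+8)$ and $t=7$.
3. For $1\le i<j\le k$ and each ordered pair $(\nu,\nu')$ of equal or nonadjacent vertices, a point gadget on blocks $(0,i,j)$ with offsets $(0,16\nu,16\nu')$ and $t=15$.

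If $\nu_1,\dots,\nu_k$ is a clique, the choice $\ell_i=16\nu_i$ makes every value at most $1/B$.

Conversely, suppose every value is below one. The first two families put each $\ell_i$ within $2$ of $16\nu_i$ for some vertex $\nu_i$. If $\nu_i$ and $\nu_j$ were equal or nonadjacent, their gadget in the third family would have $\omega\le4$, whereas it needs $\omega>14$. So the $\nu_i$ form a clique.

Since $m=k+1$ and $L$ is polynomial in $n$, the theorem follows. ∎

### A.8 Proof of Theorem 5.3

The NP-complete problem Partition asks whether positive integers $\nu_0,\dots,\nu_n$ admit signs with $\sum_j\sigma_j\nu_j=0$ (Garey and Johnson 1979). We store the signs in the values of one scaling at $n+1$ nearby points. Analyticity then forces these values to satisfy one linear relation, up to a small error.

**Parameters.** Assume $n\ge2$, let $S=\max_j\nu_j$, and set
$$
r=\frac1{880\,S\,2^nn!},\qquad\eta=\frac{r^{n-1}}{110\,S},\qquad\tau=\frac{\eta}{2^{n+3}},\qquad\eta_j=\frac{\eta\,\nu_j}{\binom nj},\qquad\theta_j=1+\eta_j-\tau.
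$$
These rationals have polynomial bit length. They satisfy
$$
nr\le\tfrac12,\qquad2^{n+1}n!\,r^n=\eta/4,\qquad8\tau\le\eta_j\le\eta S,\qquad\eta_j^2\le\tau.
$$
In particular $\theta_j>1$ and
$$
1-\eta_j+\tau\le1/\theta_j\le1-\eta_j+2\tau. \tag{10}
$$

**Gadgets.** Each gadget has one coordinate in each of the two blocks. Only the unit $d=d_1/d_2$ matters. It is real and nonzero on $[-1,1]$, and after a change of sign it is positive there.

Use the fixed gadget $\frac12e_1e_2^\top$, of value $\|d\|_\infty/2$. At each point $w_0=jr$, $0\le j\le n$, use three point gadgets. By (5), their values are below one under the following conditions.

| $(a,b)$ | $\beta$ | Condition |
|---|---|---|
| $(e_1,e_2)$ | $1/(1+\eta_j+\tau)$ | $d(jr)<1+\eta_j+\tau$ |
| $(e_2,e_1)$ | $1-\eta_j-\tau$ | $d(jr)>1-\eta_j-\tau$ |
| $(e_1+e_2,\,e_1+e_2)$ | $\theta_j+1/\theta_j$ | $d(jr)\notin[1/\theta_j,\theta_j]$ |

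For the last row, the denominator in (5) equals $d(jr)+1/d(jr)$.

**If $\gamma_d<1$, a partition exists.** Take $d$ for which every value is below one. By the table and (10), there are signs $\sigma_j$ with
$$
\big|d(jr)-1-(-1)^j\sigma_j\eta_j\big|\le2\tau.
$$
Since $|d|<2$ on the unit disc, Cauchy's estimate gives $|d^{(n)}|\le2^{n+1}n!$ on $[0,\frac12]$. The mean value theorem for finite differences then gives
$$
\Big|\sum_{j=0}^n(-1)^j\binom nj\big(d(jr)-1\big)\Big|\le2^{n+1}n!\,r^n=\frac\eta4.
$$
Hence
$$
\eta\,\Big|\sum_j\sigma_j\nu_j\Big|\le\frac\eta4+2^n\cdot2\tau=\frac\eta2.
$$
The sum is an integer, so it is zero.

**If a partition exists, $\gamma_d\le1-2^{-\mathrm{poly}(L)}$.** Put $f_j=(-1)^j\sigma_j\eta_j$, and let $F_k$ be the $k$th forward difference of this sequence at $j=0$. Then $|F_k|\le2^k\eta S$, and $F_n=\pm\eta\sum_j\sigma_j\nu_j=0$. So the Newton polynomial
$$
f(w)=\sum_{k=0}^{n-1}F_k\binom{w/r}{k}
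$$
satisfies $f(jr)=f_j$ for all $0\le j\le n$. For $|w|\le1$ we have $\big|\binom{w/r}k\big|\le(2/r)^k/k!$. Therefore
$$
|f(w)|\le\eta S\,r^{1-n}\sum_{k\ge0}\frac{4^k}{k!}=\frac{e^4}{110}<\frac12.
$$
Thus $d=1+f$ is a unit, and the fixed gadget has value at most $\frac34$.

Each $d(jr)$ equals $1+\eta_j$ or $1-\eta_j$, so by (10) it meets all three conditions in the table. The values of the point gadgets are then rationals below one with polynomial bit length. Hence they are at most $1-2^{-\mathrm{poly}(L)}$. Lemmas 5.1 and 3.1 complete the proof. ∎
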